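# The Last to Arrive: Anonymized Networks, Random Newcomers, and Attacks with One or Two Accounts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active attack on an anonymized social network plants new accounts and later finds them in the released graph. We ask whether a single account, which has no internal pattern to look for, can find itself. We assume that the attacker knows the names of all $n$ users and may link to any of them, that the network is arbitrary and unknown, and that it is released with only the names removed. For one account of degree at most $d\le n$, we show that the optimal worst-case failure probability is $\Theta(\min\{1,(n/d^2)^{1/3}\})$, and that it is attained in polynomial time.

The same method gives exact degree thresholds for any fixed number $k$ of accounts. For $1\le b\le 2^k-3$, they can locate $b$ chosen users with probability tending to 1 if and only if $d/n^{1/(2^k-b)}\to\infty$. Two accounts can learn whether two chosen users are linked, with probability tending to 1, if and only if $d/n^{1/3}\to\infty$. One account cannot do so at any degree.

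**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]

**General Terms:** Theory, Security

**Keywords:** social networks, anonymization, active attacks, planted structures

## 1. INTRODUCTION

**Finding oneself in an anonymized network.** Backstrom, Dwork and Kleinberg [2] showed that erasing the names from a social network does not protect it from an attacker who can open accounts beforehand. The attacker wires its accounts into a random pattern, links them to its targets, and searches the released graph for the pattern. In a network of $n$ users, $O(\sqrt{\log n})$ accounts suffice. They also state a matching lower bound for attacks that need the subgraph on the new accounts to be uniquely identifiable.

What can be done with one account? Its subgraph is a single point. It knows its degree, but the network may contain nodes of that degree already. It knows the names of its neighbors, but these have been erased. It seems to have nothing left to search for.

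**The present work: Recognizing the newcomer.** The account knows one more thing: it arrived last, and it chose its neighbors without regard to the existing edges. We show that this can be enough.

Suppose the account links to each user independently with probability $p$. For any one value of $p$ there is a network that hides it perfectly, namely the random graph $G(n,p)$. But no network can hide it for most values of $p$ at once. Consider two large sets of nodes posing as newcomers with rates $p$ and $p'$. The first set needs the edge density between them to be $p$, and the second needs it to be $p'$. They cannot both be right.

We turn this observation into an algorithm, the *sieve*, which discards nodes one at a time and is unlikely to discard the newcomer. Its output is also nearly independent of the newcomer's random choices. The attacker can therefore use its degree as a password among the few survivors.

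**The nature of the attacks.** The *host* is an undirected graph $G=(V,E)$ on $n$ named users. The attacker knows $V$ and nothing about $E$. An attack with $k$ accounts and degree $d$ adds a set $X$ of $k$ nodes, together with randomly chosen edges incident to $X$, so that each new node has degree at most $d$. The resulting graph $G^*$ is released under a uniformly random relabeling. The recovery algorithm sees this graph and the attacker's own random choices.

We consider three tasks: finding one's own account, locating each of $b$ named targets, and deciding whether two named targets are adjacent (an *edge query*). The *failure probability* of an attack is the maximum over all hosts and targets. Our attacks run in polynomial time, and our lower bounds allow unlimited computation.

**Parameters of the attacks.** We prove the following.

- One account of degree at most $d\le n$ can find itself with failure probability $\Theta(\min\{1,(n/d^2)^{1/3}\})$, and no attack does better (Theorem 3.1). The threshold degree is thus $\sqrt n$. With no limit on the degree, the optimal failure probability is $\Theta(n^{-1/3})$.
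- If $p$ is uniform on $[0,1]$, an observer who knows none of the attacker's random choices can list $O(\varepsilon^{-2})$ nodes that include the account with probability $1-\varepsilon$, in every host. For large $n$ this size is optimal (Theorem 2.2).
- For fixed $k$ and $1\le b\le 2^k-3$, the threshold degree for locating $b$ targets is $n^{1/(2^k-b)}$. For an edge query it is $n^{1/(2^k-1)}$ when $k\ge2$, while one account fails with probability bounded away from zero (Theorem 4.1).

So the least number of accounts that can reliably expose a chosen edge relation in every network is two. This is consistent with the lower bound of [2], because the subgraph on our accounts is just a path and need not be unique. The cost is in the links: we use polynomial degrees and the full list of names, whereas the attacks of [2] use at most logarithmic degrees.

**Related work.** To our knowledge, the $O(\sqrt{\log n})$ of [2] is the smallest number of accounts with a published guarantee for arbitrary hosts. Later work on active attacks has studied resistance to perturbation [11]. We borrow two devices from [2]. One is to identify a target by the set of accounts adjacent to it. The other is to count the users adjacent to each set of accounts, which is used there experimentally for passive attacks. Narayanan and Shmatikov [12] likewise use degrees and common-neighbor counts to find seed nodes.

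Shrivastava, Majumder and Rastogi [13] detect accounts that link at random by exploiting the clustering of real networks. Bressan et al. [3] recover inserted nodes using label queries and an expansion assumption. We assume nothing about the host. Lists of size independent of $n$ are known for the *first* node of a randomly grown tree [5], even in the presence of noise [6]. Theorem 2.2 is a counterpart for the *last* node of an otherwise arbitrary graph.

The sieve also draws on ideas from other areas. It compares rival forecasters, as in [1], using Brier's quadratic score [4]. It repeatedly removes high-scoring points, as filters in robust statistics do [8]. Its analysis follows the principle that a stable randomized procedure cannot overfit [9].

## 2. THE SIEVE

### 2.1 Description of the Algorithm

The sieve is given $n$, a number $p_0\in(0,1]$ bounding the newcomers' linking rates, and an integer $M$ with $1/p_0\le M\le n/2$. Its input graph has at least $n$ nodes, and we write $A_{uv}\in\{0,1\}$ for the indicator of the edge $(u,v)$. It maintains a set $Q$ of discarded nodes and the complementary set $R$.

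(1) Let $Q$ be a uniformly random set of $q_0=\lceil 1/p_0\rceil$ nodes.

(2) While $q=|Q|<n-M$, do the following. Put $\Delta=\sqrt{p_0/\min\{q,n-q\}}$. For each $v\in R$, let $a_v$ be the fraction of $Q$ adjacent to $v$. For $u,v\in R$, define the *blame*
$$\beta(v,u)=1+\frac{(A_{uv}-a_v)^2-(A_{uv}-a_u)^2}{\Delta^2+(a_u-a_v)^2}
=\frac{\Delta^2+2(a_u-a_v)(A_{uv}-a_v)}{\Delta^2+(a_u-a_v)^2},$$
and the *score* $s_v=\sum_{u\in R}\beta(v,u)$. Move one node from $R$ to $Q$, choosing $v$ with probability $s_v^2/\|s\|^2$.

(3) Output $R$.

One can read $a_v$ as the forecast that $v$ would make about its remaining edges if it were the newcomer. Each pair shares two units of blame, and the worse forecaster takes more:
$$\beta(v,u)+\beta(u,v)=2,\qquad\text{and hence}\qquad \sum_{v\in R}s_v=|R|^2,\quad \|s\|^2\ge |R|^3. \tag{2.1}$$
In particular, step (2) is well defined. The algorithm uses a cubic number of arithmetic operations.

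### 2.2 Analysis

We state the guarantee in a form that covers several accounts and a few targets. Fix a constant $\kappa\ge1$. A random attachment of new nodes $X$ to $G$ is *diffuse* if $|X|\le\kappa$ and there is a fixed set $W\subseteq V$, with $|W|\le\kappa$, such that:

(i) the edges inside $X$, and those between $X$ and $W$, are fixed; and

(ii) each $x\in X$ has a random rate $p_x\in[0,p_0]$, with probability density at most $\kappa/p_0$, and given $p_x$ the edges from $x$ to $V-W$ are present independently with probability $p_x$.

Different accounts may be correlated in any way.

**THEOREM 2.1.** *Let $X$ be attached diffusely to an arbitrary $n$-node graph $G$, and let $1/p_0\le M\le n/2$. Let $B\subseteq V$ be determined by $G$ and the random choices of the attachment, with $\Pr[v\in B]\le\lambda$ for each $v\in V$. Then the sieve on $G^*$ outputs a set $L$ of $M+|X|$ nodes such that*
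$$\Pr[X\not\subseteq L\ \text{ or }\ L\cap B\ne\emptyset]\le 4M\lambda+O\!\left(\frac1{\sqrt{p_0M}}\right).$$
*The implied constant depends only on $\kappa$.*

In our applications, $B$ is the set of users who could be mistaken for an account.

*Proof.* We compare the run on $G^*$ with an imaginary run on $G$ alone. The tool is a version of the subadditivity of squared Hellinger distance (cf. [10]), which we prove for completeness.

(CLAIM 1.) *Let $P$ and $P'$ be the laws of two processes, each making the same fixed number of choices from finite sets. Given the history before step $i$, let*
$$h_i=\sum_y\left(\sqrt{P(y\mid \text{history})}-\sqrt{P'(y\mid \text{history})}\right)^2,$$
*and let $H=E_P[\sum_i h_i]$. Then $P'(\mathcal E)\le4P(\mathcal E)+10H$ for every event $\mathcal E$.*

Run the process under $P$, and let $Z_i$ be the square root of the likelihood ratio $P'/P$ of the first $i$ choices. Then $Z_0=1$ and $E[Z_i\mid\text{history}]=Z_{i-1}(1-h_i/2)$. Stop when $Z_i$ first exceeds 2, or at the end if it never does, and let $Z$ be the stopped value. Since $Z_{i-1}\le2$ at every step taken, $1-E[Z]\le H$. Since $Z^2$ is the likelihood ratio of the stopped history, $E[Z^2]\le1$. Hence $E[(Z-1)^2]\le2H$.

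Under $P'$, there are three possibilities.

- The process makes a choice that is impossible under $P$ before being stopped. This has probability $1-E[Z^2]\le2-2E[Z]\le2H$.
- It is stopped with $Z>2$. This has probability $E[Z^2;\,Z>2]\le4E[(Z-1)^2]\le8H$.
- It reaches the end with $Z\le2$. Such outcomes contribute at most $4P(\mathcal E)$ to $P'(\mathcal E)$.

This proves Claim 1.

Next we examine one step of the sieve. Fix $Q\subseteq V$ of size $q$, with $q_0\le q<n-M$. Put $R=V-Q$ and $r=n-q$. Let $s$ and $s^*$ be the score vectors for this $Q$ in $G$ and in $G^*$, with $s$ extended by zeros on $X$.

(CLAIM 2.) *Over the random attachment, $E\|s^*-s\|^2=O(\Gamma)$, where $\Gamma=r^2\Delta/p_0$.*

Both $q$ and $r$ are at least $1/p_0$. The definition of $\Delta$ therefore gives
$$\Delta\le1,\qquad \frac{p_0}{q}\le\Delta^2,\qquad \frac1q\le\Delta,\qquad \max\left\{r,\ \frac r\Delta,\ \frac1{\Delta^2}\right\}\le\Gamma. \tag{2.2}$$
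As $Q$ contains no account, the forecasts $a_v$ for $v\in R$ are the same in both graphs. So for $v\in R$ and $x\in X$,
$$s_v^*-s_v=\sum_{x'\in X}\bigl(2-\beta(x',v)\bigr),\qquad s_x^*=\sum_{u\in R\cup X}\beta(x,u).$$
The constants 2 contribute $O(r)$ to $\|s^*-s\|^2$. Every blame is at most $1+1/\Delta$ in absolute value, so the $O(1)$ terms $\beta(x,u)$ with $u\in W\cup X$ contribute $O(1/\Delta^2)$. By (2.2), it remains to show for each $x\in X$ that
$$E\Big[\sum_{u\in R-W}\beta(x,u)^2\Big]=O(\Gamma)\quad\text{and}\quad E\Big[\Big(\sum_{u\in R-W}\beta(x,u)\Big)^2\Big]=O(\Gamma). \tag{2.3}$$

Write $p=p_x$, $\eta=a_x-p$ and $\theta=1+\eta^2/\Delta^2$. Given $p$, the variable $q\eta$ is a centered binomial with at most $q$ trials, plus a term of absolute value at most $\kappa$. The fourth moment of that centered binomial is at most $3(qp_0)^2+qp_0\le4(qp_0)^2$. By (2.2), $E[\eta^4\mid p]=O(\Delta^4)$, and so $E[\theta^2\mid p]=O(1)$.

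For $u\in R-W$, put $z_u=a_u-a_x$ and $D_u=\Delta^2+z_u^2$. Given $p$ and $a_x$, the variables $\beta(x,u)$ are independent. Their means are $\mu_u=(\Delta^2-2z_u\eta)/D_u$. These and the variances $\sigma_u^2$ satisfy
$$\mu_u^2\le\frac{\Delta^2+4\eta^2}{D_u}\le\frac{4\theta\Delta^2}{D_u},\qquad \sigma_u^2\le\frac{4z_u^2p}{D_u^2}\le\frac{4\theta p_0}{D_u},$$
where the first inequality is Cauchy–Schwarz.

Now we use the randomness of the rate. We have $\Delta^2+(a_u-p)^2\le\Delta^2+2z_u^2+2\eta^2\le2\theta D_u$, and $a_u$ is not random. Therefore
$$E\left[\frac{\theta}{D_u}\right]\le E\left[\frac{2\theta^2}{\Delta^2+(a_u-p)^2}\right]\le\frac{O(1)}{p_0}\int_{-\infty}^{\infty}\frac{dp}{\Delta^2+(a_u-p)^2}=O\!\left(\frac1{p_0\Delta}\right).$$
Thus $E[\mu_u^2]=O(\Delta/p_0)$ and $E[\sigma_u^2]=O(1/\Delta)$. Both expectations in (2.3) are at most
$$r\sum_uE[\mu_u^2]+\sum_uE[\sigma_u^2]=O(\Gamma+r/\Delta)=O(\Gamma).$$
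This proves Claim 2.

To finish, fix the attachment. Let $P$ and $P'$ be the laws of the sieve's choices on $G$ and on $G^*$. The law $P$ does not depend on the attachment, so we can bound the average of $H$ one history at a time.

The initial random set in $G^*$ avoids $X$ with probability at least $1-\kappa q_0/n$, and it is then uniform in $V$. So step (1) contributes at most $2\kappa q_0/n=O(1/\sqrt{p_0M})$. For a later step, (2.1) gives
$$h\le\left\|\frac{s^*}{\|s^*\|}-\frac{s}{\|s\|}\right\|^2\le\frac{4\|s^*-s\|^2}{\|s\|^2}\le\frac{4\|s^*-s\|^2}{r^3}.$$
By Claim 2, the average of this over the attachment is $O(\Delta/(p_0r))$. Summing separately over the steps with $r\le q$ and those with $q<r$, we find that they contribute
$$O\Big(\frac1{\sqrt{p_0}}\Big)\cdot\Big(\sum_{r>M}r^{-3/2}+\frac2n\sum_{1\le q\le n/2}q^{-1/2}\Big)=O\!\left(\frac1{\sqrt{p_0M}}\right).$$

Apply Claim 1 to the event that some node of $X$ is discarded or some node of $B$ is not. Under $P$, no node of $X$ is discarded, and the $M$ survivors are independent of $B$. The average $P$-probability of the event is therefore at most $M\lambda$, and the theorem follows. ∎

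### 2.3 The Length of the List

The error term in Theorem 2.1 cannot be improved. All our lower bounds use a random host, which by averaging yields a fixed host that is at least as bad. We also use a consequence of Pinsker's inequality: for $0<\rho\le1/2$, the total variation distance between $m$ independent coins of bias $p$ and $m$ of bias $\rho$ is at most
$$|p-\rho|\sqrt{m/\rho}. \tag{2.4}$$
This holds because the relative entropy per coin is at most $(p-\rho)^2/(\rho(1-\rho))$.

**THEOREM 2.2.** *Let a new node $x$ draw $p$ uniformly from $[0,p_0]$ and link to each node of $G$ independently with probability $p$. Let $1/p_0\le M\le n/2$. From the released graph and $p_0$, one can compute $M+1$ nodes that miss $x$ with probability $O(1/\sqrt{p_0M})$, for every $G$. Any algorithm that lists $M$ nodes from this information misses $x$ with probability $\Omega(1/\sqrt{p_0M})$ for some $G$.*

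*Proof.* The upper bound is Theorem 2.1 with $B=\emptyset$.

For the lower bound, put $m=2M$, $\rho=p_0/2$ and $\delta=\frac18\sqrt{p_0/m}\le p_0/8$. The host consists of $m$ *decoys* and an edgeless *base* of $n-m$ nodes. Pairs of decoys are joined independently with probability $\rho$. Each decoy draws its own rate uniformly from $[\rho-\delta,\rho]$, and links to base nodes independently at that rate.

Condition on $p\in[\rho-\delta,\rho]$, which has probability $\delta/p_0$. If $x$ linked to the decoys at rate $\rho$, it would be exchangeable with them, and the list would miss it with probability more than $1/2$. By (2.4), linking at rate $p$ changes this probability by at most $\sqrt2/8<1/4$. So the list misses $x$ with probability at least $\delta/(4p_0)$. ∎

## 3. THE ONE-ACCOUNT ATTACK

**The construction.** Suppose $2\sqrt n\le d\le n$, and put $p_0=d/(2n)$. The account $x$ draws $p$ uniformly from $[0,p_0]$ and links to each user independently with probability $p$. It remembers its degree $D$. If $D$ would exceed $d$, it creates no links and gives up.

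**Recovering the account.** Run the sieve with $M=\lceil(dn)^{1/3}\rceil$, and output a survivor of degree $D$.

**THEOREM 3.1.** *For all sufficiently large $n$ and all $1\le d\le n$, the least worst-case failure probability with which one account of degree at most $d$ can find itself is*
$$\Theta\big(\min\{1,(n/d^2)^{1/3}\}\big).$$
*Moreover, when $d\le\sqrt n$, every such attack has a host on which it succeeds with probability $O(d/\sqrt n)$.*

*Proof.* The upper bound is trivial for $d<2\sqrt n$. Otherwise $1/p_0\le M\le n/2$, and we use the attack above. By Chebyshev's inequality it gives up with probability at most $2/d$. We charge this separately and analyze the construction without the cap. For every $j$,
$$\Pr[D=j]\le\frac1{p_0}\int_0^1\binom njp^j(1-p)^{n-j}\,dp=\frac1{p_0(n+1)}\le\frac2d.$$
Let $B$ be the set of users whose degree in $G$ is $D$ or $D-1$. It contains every user whose degree in $G^*$ is $D$, and we may take $\lambda=4/d$. By Theorem 2.1, the failure probability is
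$$O\Big(\frac Md+\sqrt{\frac n{dM}}\Big)=O\big((n/d^2)^{1/3}\big).$$

For the lower bound, we divide the possible degrees into *windows*. Let $t_i=i^{3/2}\sqrt n/100$. Let $I_1$ consist of the integers in $[0,t_2)$, and for $i\ge2$ let $I_i$ consist of the integers in $[t_i,t_{i+1})$.

(CLAIM 3.) *For each window $I_i$ meeting $[0,n/2]$, there is a random host on which any attack fails with probability at least $1/7$, conditional on any outcome of its construction whose degree lies in $I_i$.*

For $i=1$, put $m=|I_1|$, $\rho=0$ and $J=I_1$. For $i\ge2$, put
$$m=\lceil t_{i+1}-t_i\rceil,\qquad \rho=t_i/n,\qquad J=\{j-z: j\in I_i,\ 0\le z\le m\}.$$
For $i\ge2$ and large $n$, we have $m\le t_i$ and $m\le\sqrt{in}/50=O(n^{2/3})$. In both cases $J\subseteq[0,n-m]$ and $|J|\le2m$.

The host has $m$ decoys and an edgeless base of $n-m$ nodes. Pairs of decoys are joined independently with probability $\rho$. Each decoy draws a number uniformly from $J$, and links to that many uniformly chosen base nodes. Names are assigned to the $n$ nodes at random. Hence an account of degree $j$ links to a uniformly random $j$-subset of the host, whichever names it chose.

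Compare this with the *symmetric experiment*, in which $x$ is generated as one more decoy and we condition on its degree being $j\in I_i$. Whatever its links to the decoys are, its degree equals $j$ with probability exactly $1/|J|$. So the conditioning does not change the joint law of those links and the host.

In this experiment, given all edges among $x$ and the decoys, each decoy has degree $j$ independently with probability $1/|J|\ge1/(2m)$. At least one does so with probability at least $1-e^{-1/2}$. The account is exchangeable with the decoys of degree $j$, so recovery fails with probability at least $(1-e^{-1/2})/2>0.19$.

The real and symmetric experiments differ only in the law of the number of decoys adjacent to $x$. It is hypergeometric in the first and $\mathrm{Bin}(m,\rho)$ in the second. For $i=1$, their total variation distance is at most $mj/n<0.001$. For $i\ge2$, we use the theorem of Diaconis and Freedman [7] that drawing $m$ balls from an urn of $n$ balls in two colors, with or without replacement, gives laws at distance at most $4m/n$. Together with (2.4), this bounds the distance by
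$$\frac{4m}n+\frac mn\sqrt{\frac m\rho}=o(1)+\sqrt{\frac{m^3}{n\,t_i}}\le o(1)+\frac{\sqrt8}{100}<0.03.$$
This proves Claim 3.

We may assume that the account has degree at most $n/2$ with probability at least $1/2$. If not, then $d>n/2$, and complementing all graphs gives an attack with this property and the same failure probability. Only $O(1+(d^2/n)^{1/3})$ windows meet $[0,\min\{d,n/2\}]$. One of them therefore contains the account's degree with probability $\Omega(\min\{1,(n/d^2)^{1/3}\})$, and Claim 3 gives the lower bound.

For the last assertion, use the same host with $m=\lfloor\sqrt n\rfloor$, $\rho=0$ and $J=\{0,\dots,d\}$. The two experiments are at distance at most $md/n$. In the symmetric one, recovery succeeds with probability at most
$$E\left[\frac1{1+\mathrm{Bin}(m,1/(d+1))}\right]\le\frac{d+1}{m+1}.$$
Both quantities are $O(d/\sqrt n)$. ∎

## 4. ATTACKS WITH SEVERAL ACCOUNTS

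We now turn from finding the accounts to finding other users. Throughout this section $k$ and $b$ are fixed, $d=d(n)\ge1$, and $n\to\infty$.

**THEOREM 4.1.** *Consider attacks with $k$ accounts of degree at most $d$.*

*(i) For $1\le b\le2^k-3$, one can locate $b$ targets with failure probability tending to zero if and only if $d/n^{1/(2^k-b)}\to\infty$.*

*(ii) For $k\ge2$, one can answer an edge query with failure probability tending to zero if and only if $d/n^{1/(2^k-1)}\to\infty$.*

*(iii) For $k=1$, the failure probability of an edge query is bounded away from zero, whatever the degree.*

To treat the tasks together, divide the set $W$ of targets into *groups* $W_1,\dots,W_b$. For location, each group is one user. For an edge query, $b=1$ and the group consists of both users. Finding that group as an unordered set answers the query.

Write $[k]=\{1,\dots,k\}$. For a tuple $y=(y_1,\dots,y_k)$ of distinct nodes and a set $S\subseteq[k]$, the *cell* $C(y,S)$ consists of the nodes outside $y$ that are adjacent to $y_i$ exactly when $i\in S$.

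### 4.1 Description of the Attack

Let $f=2^k-1-b\ge2$, and suppose $d^{f+1}/n\to\infty$. Lowering $d$ if necessary, we may also assume $d\le n^{2/5}$.

**The construction.**

(1) Join the accounts in a path $x_1,\dots,x_k$.

(2) Fix a family $\mathcal S$ of $f$ nonempty subsets of $[k]$ that includes $[k]$ and $\{1\}$. Call the other nonempty subsets $S_1,\dots,S_b$. Link each user in $W_j$ to the accounts indexed by $S_j$.

(3) Put $p_0=d/(2n)$, and draw independent numbers $\gamma_S$ uniformly from $[0,p_0/f]$, for $S\in\mathcal S$. Independently place each user of $V-W$ in cell $S$ with probability $\gamma_S$, leaving it unlinked otherwise. Remember the number $g(S)$ of users placed in each cell $S\in\mathcal S$.

As before, the attacker gives up if a degree would exceed $d$.

**Recovering the targets.** Choose an integer $M\le n/2$ with $Md/n\to\infty$ and $M/d^f\to0$, and run the sieve. Put $T=10+k+|W|$. Accept a tuple $y$ of survivors if:

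(a) it induces the path $y_1,\dots,y_k$, and its nodes have degree at most $d$;

(b) $|C(y,S)|=g(S)$ for every $S\in\mathcal S$; and

(c) no node outside $y$ of degree at most $d+k$ has $T$ or more common neighbors with $y_1$.

If exactly one tuple is accepted, report $C(y,S_j)$ as the group $W_j$. For fixed $k$ this takes polynomial time.

### 4.2 Analysis

*Proof of sufficiency in Theorem 4.1.* We again analyze the construction without the degree cap. Let $n'=n-|W|$. The integral of a multinomial probability over the whole simplex of parameters $(\gamma_S)$ is $n'!/(n'+f)!$. So each value of the vector $g$ has probability at most
$$(f/p_0)^f\,\frac{n'!}{(n'+f)!}=O(d^{-f}). \tag{4.1}$$

The following three events hold with probability $1-o(1)$.

- Every account has degree at most $d$. This follows from Chebyshev's inequality.
- The numbers $g(S)$ are distinct and at least $T+k$. Only $O(d^{f-1})$ vectors in $\{0,\dots,d\}^f$ violate this, so (4.1) applies.
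- No user of degree at most $d+k$ in $G$ has ten neighbors that were linked in step (3). The probability of a violation is at most $n((d+k)p_0)^{10}\le1/n$.

The third event implies that a user of degree at most $d+k$ has fewer than $T$ common neighbors with any account.

For $v\in V$, let $Y(v)$ consist of $v$ and all users that have, *in $G$*, degree at most $d$ and at least $T$ common neighbors with $v$. Put $v$ in $B$ if $|Y(v)|=k$ and some ordering of $Y(v)$ has cell sizes in $G$ within $k$ of $g(S)$ for all $S\in\mathcal S$. Since $Y(v)$ depends only on $G$, (4.1) gives $\Pr[v\in B]=O(d^{-f})$.

The attachment is diffuse. Indeed, $x_i$ has rate $\sum_{S\in\mathcal S:\,i\in S}\gamma_S\le p_0$, and this sum has density at most $f/p_0$ because it includes $\gamma_{[k]}$. By Theorem 2.1, with probability $1-o(1)$ all accounts survive and no node of $B$ does.

Assume that all these events hold. Then the true tuple $x$ is accepted. Let $y$ be any accepted tuple. Its members have degree at most $d$, and any two have at least $g([k])\ge T+k$ common neighbors. So $y$ lies entirely in $V$ or entirely in $X$.

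Suppose it lies in $V$. Deleting $X$ lowers each degree, common-neighbor count and cell size by at most $k$. Conditions (a)–(c) then show that the members of $y$ are exactly $Y(y_1)$, and that $y_1\in B$. This is impossible, as $y_1$ survived.

Hence $y$ lies in $X$, and by (a) it is $x$ or its reversal. For the reversal, $C(y,\{1\})=C(x,\{k\})$. The size of this cell is either $g(\{k\})\neq g(\{1\})$ or at most $|W|<g(\{1\})$, so (b) fails. Thus $y=x$, and all groups are found. ∎

Just above the threshold, the vector $g$ has little more than $n/d$ possible values. A union bound over all $n$ users would require $d^f/n\to\infty$. The sieve saves the remaining factor of $d$, and we now show that no more can be saved.

### 4.3 The Lower Bound

*Proof of necessity in Theorem 4.1, and of part (iii).* Passing to a subsequence, it suffices to bound the failure probability away from zero when $d=O(n^{1/(2^k-b)})$.

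For $k\ge2$, put $m=\lfloor n/(10k(k+|W|)d)\rfloor$. Since $d=O(n^{1/3})$, we have $m=\Theta(n/d)$. For $k=1$, put $m=1$ and assume $d=\lfloor n/2\rfloor$. To justify this assumption, condition on the more likely of the events "degree at most $n/2$" and "degree above $n/2$." This at most doubles the failure probability. In the second case, complement all graphs and negate the answer.

The host consists of the targets $W$, a base, and $m$ *decoy attacks*, each with its own $k$ accounts and $|W|$ stand-in targets. It is generated as follows.

(1) Join each pair of nodes, neither of which is a decoy account, independently with probability $1/2$.

(2) For each decoy attack, run the attacker's construction with fresh randomness. Use the stand-ins in place of $W$, and map the other linked names into the base by an independent uniformly random injection.

(3) Assign the names in $V-W$ uniformly at random to the nodes outside $W$.

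By the choice of $m$, for large $n$ at least $n/3$ base nodes are adjacent to no decoy account.

We use the following principle twice. Suppose an exchange of nodes preserves the conditional distribution of $G^*$, and changes the correct answer with probability at least $1/2$. A graph and its image under the exchange look the same after relabeling. So recovery fails with conditional probability at least $1/4$.

The *type* of a run of the construction records the edges among its accounts, their edges to the targets, and the number of non-targets in each cell with $S\ne\emptyset$. Call a type *clean* if every target shares its cell only with members of its own group. The cell $S=\emptyset$ always contains non-targets. In a clean type, therefore, at least $b$ of the other $2^k-1$ cells contain no non-targets. So the number of clean types is at most some $N=O(d^{2^k-1-b})$.

Fix the attacker's random choices, and suppose first that their type is not clean. Then some target $w$ shares a cell with a name $u$ outside its group. With probability at least $1/3$, the name $u$ belongs to a target or to a base node adjacent to no decoy account. Given this, and given the names and the decoys' edges, exchanging $w$ and $u$ preserves the distribution of $G^*$. The exchange always changes the location of $w$. For an edge query on $\{w,w'\}$, it changes the answer when $A_{ww'}\ne A_{uw'}$, which has probability $1/2$. So the attack fails with probability at least $1/12$.

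Suppose next that the type $\tau$ is clean, and let $\pi_\tau$ be its probability under the construction. With probability at least $1/2$, all non-targets linked by the attacker lie in the base. For $k\ge2$ this holds because $kd\cdot m(k+|W|)/(n-|W|)\le1/2$. For $k=1$, a clean run links to no non-targets at all.

Given this event, these names are placed by a uniform injection into the base, just as in a decoy attack. With probability $1-(1-\pi_\tau)^m$, some decoy attack also has type $\tau$. Given the types, exchanging the real accounts and targets with those of the first such decoy preserves the distribution of $G^*$. The exchange always changes the targets' locations, and it changes the answer to an edge query with probability $1/2$. So the attack fails with probability at least $(1-e^{-m\pi_\tau})/8$.

If the types that are not clean have total probability at least $1/2$, the overall failure probability is at least $1/24$. Otherwise, the clean types with $\pi_\tau\ge1/(4N)$ have total probability at least $1/4$, and the failure probability is at least $(1-e^{-m/(4N)})/32$. Finally, $m/N=\Omega(n/d^{2^k-b})=\Omega(1)$. ∎

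## 5. DISCUSSION

Our results separate being unique from being identifiable. An account may share its degree with many users and still be found, because most of those users cannot have been the last to arrive. Supplying look-alikes for each possible attack pattern is therefore not, by itself, a guarantee of privacy.

The sieve is also available to the curator, since it uses no secret. By Theorem 2.2, deleting $O(1/(p_0\varepsilon^2))$ nodes removes an account that links at a uniformly random rate in $[0,p_0]$, with probability $1-\varepsilon$ and in any network. We accordingly make no claim that our attacks are hard to detect. The results are asymptotic, and we have not tested them on real data.

The assumption that the attacker can sample from all users is important. If it knows only half of the names, the decoys at the end of the proof of Theorem 3.1 can be placed on the other half. The real and symmetric experiments then coincide, and one account of degree $o(n)$ succeeds with probability $o(1)$.

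Some questions remain. Locating $b\ge2^k$ targets reliably is impossible already in the edgeless host, since some target must share its cell. Theorem 4.1(i) leaves only $b=2^k-2$ and $b=2^k-1$ untreated. We also do not know the thresholds when users may decline links, or whether the sieve's guarantee can be achieved in nearly linear time.
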